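\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\loss}{\operatorname{loss}}

\title{Piecewise-Stationary Strategies in Finite-Horizon Markov Games:\\ The Minimax Loss Is $\Theta(H/\sqrt{K})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal play in a Markov game or a robust MDP of horizon $H$ may require a different policy at every step, even when the rules never change. We determine how much is lost by an agent that uses only $K$ stationary policies in succession. We first show that switching at predetermined times can fail completely: for every $K$, there is a game in which all such strategies lose $\Omega(H)$. Switching at geometrically distributed times loses at most $H/\sqrt K$ in every game, whatever its size, and a deterministic rule that looks at the state does almost as well. Our main result is that this rate cannot be improved. In a robust MDP with $O(K^2)$ states, every strategy that changes its policy fewer than $K$ times loses $\Omega(H/\sqrt K)$, even with an exact clock, unlimited memory and private randomness. The same rate is optimal for controllers with $K$ memory states and no clock.
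\end{abstract}

\section{Introduction}
Zero-sum Markov games \cite{shapley,littman}, which include rectangular robust Markov Decision Processes (MDPs) \cite{iyengar}, are the standard model of Reinforcement Learning (RL) against an adversary. Over a finite horizon $H$ they are solved by backward induction, which returns one policy per step. With function approximation, each of these policies has to be trained, stored and deployed \cite{bagnell,scherrer}, so it matters how many are really needed. Exactly optimal policies are complicated already in MDPs, where computing them is EXPTIME-complete when $H$ is written in binary \cite{balaji}. Approximation by stationary policies is the main tool behind horizon-free learning in MDPs \cite{li,zhang}, but it is used there up to multiplicative factors that depend on the number of states. For games, the memory of counter-based strategies for finite-horizon reachability was determined in \cite{chatterjee}; it too grows with the number of states. To our knowledge, the best loss attainable with $K$ policies, uniformly over all games, was not known.

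Here we show that it is $\Theta(H/\sqrt K)$. We start from an obstacle that has no counterpart in MDPs: an adversary who knows \emph{when} the policy will change can cause a loss linear in $H$ (Section~\ref{sec:scheduled}). Random or state-triggered switching removes the obstacle (Section~\ref{sec:upper}); the random version combines known tools, which we credit there. The matching lower bounds, for the number of switches and for the size of the memory, are our main contribution (Section~\ref{sec:lower}). Together, the results say that a loss of $\epsilon H$ over a long horizon takes $\Theta(1/\epsilon^2)$ stationary pieces, or $\Theta(1/\epsilon^2)$ memory states, in the worst case.

\section{Preliminaries}
A Markov game is a tuple $(\mathcal S,\mathcal A,\mathcal B,P,r)$ with finite sets of states, agent actions and adversary actions, a transition kernel $P(s'\mid s,a,b)$, and rewards $r(s,a,b)\in[0,1]$. Action sets may depend on the state, and nothing depends on time. The game is played at steps $t=0,\dots,H-1$. The agent maximizes the expectation of $\sum_{t<H}r_t$ and the adversary minimizes it. Both observe past states and actions.

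In a \emph{robust MDP}, the adversary sees the current action of the agent before replying. This is the special case in which $b$ is a map from actions to replies. It contains turn-based games and ordinary MDPs.

A \emph{policy} is a map $\pi$ from states to distributions on $\mathcal A$. For $v\in\mathbb R^{\mathcal S}$, let
\begin{align*}
(T^\pi v)(s)&=\min_b\sum_a\pi(a\mid s)\Big[r(s,a,b)+\sum_{s'}P(s'\mid s,a,b)v(s')\Big],\\
Tv&=\max_\pi T^\pi v,
\end{align*}
where maxima and inequalities between vectors are component-wise. Both operators are monotone and commute with the addition of constants, so they are non-expansive in the max norm. The value of the game is $v^*=T^H0$.

A \emph{strategy} $\sigma$ is an arbitrary rule of play, which may use the time, the history and private randomness. Let $v^\sigma(s)$ be the infimum, over strategies of the adversary, of its expected total reward from $s$. The loss of $\sigma$ is
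\[
\loss(\sigma)=\max_s\big(v^*(s)-v^\sigma(s)\big).
\]
Each of our lower bounds holds at a single, fixed initial state.

\section{$K$-Piece Strategies and $K$-State Controllers}\label{sec:classes}
There are two natural ways to limit a strategy to $K$ policies. The first restricts the number of switches and nothing else.

\begin{defn}[$K$-piece strategy]\label{def:piece}
Suppose that at each step $t$ a strategy selects a policy $\pi^{(t)}$, as any function of the history and of private randomness, and then draws $a_t\sim\pi^{(t)}(\cdot\mid s_t)$ with fresh randomness. It is a \emph{$K$-piece strategy} if, almost surely, $\pi^{(t)}\ne\pi^{(t-1)}$ for at most $K-1$ values of $t$. It is \emph{scheduled} if the sequence $(\pi^{(t)})_{t<H}$ is deterministic and fixed in advance.
\end{defn}

The second allows any number of switches, but charges for keeping track of time.

\begin{defn}[$K$-state controller]\label{def:controller}
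A \emph{$K$-state controller} has policies $\pi_1,\dots,\pi_K$ and a private memory $m_t\in\{1,\dots,K\}$. It draws $a_t\sim\pi_{m_t}(\cdot\mid s_t)$. It then draws $m_{t+1}$ from a kernel that depends on $(m_t,s_t,a_t,b_t,s_{t+1})$ but not on $t$.
\end{defn}

Our policies will come from discounted games. For $\kappa\in[0,1)$ and $v\in\mathbb R^{\mathcal S}$, define $T^\pi_\kappa v$ and $T_\kappa v$ as the fixed points of the $\kappa$-contractions
\begin{equation}\label{eq:tkappa}
u\mapsto T^\pi\big(\kappa u+(1-\kappa)v\big),\qquad u\mapsto T\big(\kappa u+(1-\kappa)v\big).
\end{equation}
These are the versions for undiscounted games of the operators introduced for MDPs in \cite{efroniA}. They are again monotone and commute with the addition of constants.

\begin{remark}\label{rem:surrogate}
The vector $T_\kappa v$ is the value of the $\kappa$-discounted game with reward $r+(1-\kappa)Pv$, and $T^\pi_\kappa v$ is what $\pi$ guarantees in that game. Hence some policy satisfies $T^\pi_\kappa v=T_\kappa v$ \cite{shapley}, and any solver for discounted games can be used to find it.
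\end{remark}

\section{Markov Games and Scheduled Switching}\label{sec:scheduled}
The obvious way to use $K$ policies is to cut the horizon into $K$ intervals and assign one policy to each. In this section we show that, against an adversary, no choice of the intervals and the policies gives a loss that vanishes relative to $H$ as $K$ grows.

\begin{theorem}\label{thm:scheduled}
Let $K\ge1$ and $H\ge250K\lceil\log_2(200K)\rceil$. There is a turn-based game with $200K+5$ states in which every scheduled $K$-piece strategy $\sigma$ has
\[
\loss(\sigma)\ge H/15 .
\]
\end{theorem}

\emph{Proof sketch.} The full proof is in Appendix~\ref{app:scheduled}. It uses the Ladder game of Table~\ref{tab:ladder}, which we describe by the gain $g=1-r$ of the adversary.

\begin{table}[ht]
\centering
\begin{tabular}{llcl}
\toprule
State & Mover & Gain & Moves\\
\midrule
hub $o$ & adversary & $0$ & to $o$, to $\ell_0$, to any $e_j$, or to $z$\\
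rung $\ell_j$ & adversary & $c_j$ & to $\ell_j$, to $e_j$, or, if $j<n$, climb:\\
 & & & \quad to $\ell_{j+1}$ with probability $\theta$, otherwise to $\bot$\\
offer $e_j$ & agent & $0$ & accept (to $\ell_j$) or refuse (to $o$)\\
bonus $z$ & --- & $1$ & to $\bot$ with probability $4/H$, otherwise stay\\
sink $\bot$ & --- & $0$ & stay\\
\bottomrule
\end{tabular}
\caption{The Ladder game. Here $n=100K$, $\theta=4^{-1/n}$, and $c_j=\theta^{n-j}$ for $j=0,\dots,n$, so that $c_0=1/4$ and $c_n=1$. Play starts at the hub.}
\label{tab:ladder}
\end{table}

With $h$ steps left, rung $j$ is worth $c_jh$ to the adversary, and the bonus is worth at most $H/4$. At an offer, the agent decides between a rung and the hub. By always choosing the cheaper one, it holds the adversary to $H/4$.

A policy, however, cannot tell whether an offer came from the hub or from the ladder. Unless it gives away the top rung, there is a $j$ such that rung $j$ can be reached and the offer $e_{j+1}$ is refused. The adversary enters rung $j$ when an interval begins and collects its gain. Just before the interval ends, it climbs one rung and has itself sent back to the hub. After doing so for half of the horizon, it can still collect most of the bonus. \qed

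This failure needs two players. In an MDP, a strategy with random switching times that are independent of the play earns the average of what its realizations earn. Theorem~\ref{thm:geometric} below therefore gives, for each initial state of an MDP, a scheduled strategy that loses at most $H/\sqrt K$ from that state. In a game, the adversary can answer each realization differently.

\section{Geometric and State-Triggered Switching}\label{sec:upper}
The adversary of Theorem~\ref{thm:scheduled} leaves the ladder just before a switch. A memoryless switching time denies it that option. Fix $1\le K\le H$ and set
\[
\tau=H/K,\qquad \kappa=1-1/\tau .
\]
Algorithm~\ref{alg:main} solves $K$ discounted games, each to accuracy $\delta\ge0$, and plays the resulting policies in reverse order.

\begin{algorithm}[ht]
\caption{Geometric switching}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $u_0\gets0$
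\FOR{$k=1,\dots,K$}
\STATE find $\pi_k$ such that $T^{\pi_k}_\kappa u_{k-1}\ge T_\kappa u_{k-1}-\delta$, and set $u_k\gets T^{\pi_k}_\kappa u_{k-1}$
\ENDFOR
\STATE $k_0\gets K$
\FOR{$t=0,\dots,H-1$}
\STATE play the policy $\pi_{\max(k_t,1)}$ and observe $s_{t+1}$
\STATE $k_{t+1}\gets\max(k_t-1,0)$ with probability $1-\kappa$, and $k_{t+1}\gets k_t$ otherwise \label{line:switch}
\ENDFOR
\end{algorithmic}
\end{algorithm}

This recursion, with a geometric running time for each policy, is the $\kappa$-PSDP scheme of \cite{efroniB}, which was analyzed there for infinite-horizon discounted MDPs. Replacing a fixed deadline by a sum of memoryless phases is known in finance as maturity randomization \cite{carr,bouchard}, and games with a publicly observed random duration are studied in \cite{neyman}. Together, these ideas give the following guarantee, proved in Appendix~\ref{app:geometric}.

\begin{theorem}\label{thm:geometric}
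The strategy $\sigma$ of Algorithm~\ref{alg:main} is both a $K$-piece strategy and a $K$-state controller. In every Markov game,
\[
\loss(\sigma)\le \frac{H}{\sqrt K}+K\delta .
\]
The bound remains true if the adversary observes $k_t$ at step $t$.
\end{theorem}

The bound does not involve the numbers of states and actions. In particular, $226$ policies with random durations and $\delta=0$ do better, in each game of Theorem~\ref{thm:scheduled}, than every schedule with $K$ pieces, however large $K$ is.

Randomness is not the only remedy, since the agent can also let the state decide when to switch. Let
\begin{equation}\label{eq:psi}
\Psi_t(k,s)=u_k(s)-\frac{(k\tau+t-H)^2}{2\lambda},\qquad \lambda=\frac H{\sqrt K}.
\end{equation}
The second term penalizes the difference between the planned remaining time $k\tau$ and the true one, $H-t$. The \emph{state-triggered} strategy replaces line~\ref{line:switch}, as long as $k_t\ge1$, by
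\begin{equation}\label{eq:trigger}
k_{t+1}\in\arg\max_{k\in\{k_t,\,k_t-1\}}\Psi_{t+1}(k,s_{t+1}).
\end{equation}

\begin{theorem}\label{thm:triggered}
The state-triggered strategy $\sigma$ is a $K$-piece strategy, and in every Markov game
\[
\loss(\sigma)\le\frac{3H}{2\sqrt K}+K\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:triggered}. In a robust MDP the policies $\pi_k$ can be taken deterministic, and then this strategy uses no randomness at all.

\section{Optimality of Geometric Switching}\label{sec:lower}
The loss in Theorem~\ref{thm:geometric} comes from the fluctuations of a sum of $K$ random durations. One might hope that an agent with an exact clock could correct them and lose only the length $H/K$ of a single piece. In this section we rule this out, and then show that the memory of Algorithm~\ref{alg:main} is also as small as possible.

\subsection{A Lower Bound for $K$-Piece Strategies}
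The next theorem is our main result. It covers every strategy in Definition~\ref{def:piece}, including those that design each new policy after seeing the entire history.

\begin{theorem}\label{thm:switch}
Let $K\ge1$ and $H\ge128K$. There is a robust MDP with $O(K^2)$ states, $O(K)$ agent actions and at most three replies to each action, in which every $K$-piece strategy $\sigma$ has
\[
\loss(\sigma)\ge\frac{H}{2\cdot10^5\sqrt K}.
\]
A single deterministic strategy of the adversary achieves this against all such $\sigma$.
\end{theorem}

\emph{Proof sketch.} Appendix~\ref{app:switch} constructs an Insurance game. At every step the agent quotes a premium for a contract that pays after a random accident. The adversary may buy one contract, sell one, or do nothing. The fair premium depends on the remaining time and falls at a speed of order $1/H$. An agent that can change its quote at every step concedes almost nothing.

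While there is no trade and no accident, the state does not move. A fixed policy then keeps drawing its quote from the same distribution, and its error drifts. An adversary holding $i$ contracts trades whenever the error is at distance at least $\eta$ from $i\eta$, where $\eta$ is of order $1/K$. After $\nu$ trades, its profit at fair prices is at least $\eta(i^2+\nu)/2$, for every sequence of quotes. In each window of length of order $H/K$, the agent must either spend a switch or risk a trade. Thus $i^2+\nu$ is likely to reach $K$. Only about $\sqrt K$ contracts are ever held, and rescaling the rewards to $[0,1]$ gives the rate. \qed

The profit inequality is a discrete quadratic variation identity, of the kind used for market making in \cite{chakraborty}. The rate also appears in online convex optimization with a switching budget, where the minimax regret is $\Theta(H/\sqrt K)$ \cite{chen}. That bound does not imply ours. There, every change of \emph{action} counts as a switch, whereas a stationary policy reacts to the state for free and may even use the state as a memory.

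\subsection{A Lower Bound for $K$-State Controllers}
A controller may switch at every step, so Theorem~\ref{thm:switch} does not apply to it. Its weakness is that it cannot measure time accurately, and this is visible even without an adversary.

\begin{theorem}\label{thm:memory}
Let $K\ge1$ and $H\ge128K$. There is a deterministic MDP with $O(H)$ states in which every $K$-state controller $\sigma$ has
\[
\loss(\sigma)\ge\frac{H}{400\sqrt K}.
\]
\end{theorem}

Aldous and Shepp \cite{aldous} used a martingale to show that the Erlang law has the least variance among absorption times of $K$-state continuous-time chains with a given mean. A variance bound is not enough here, because the variance could come from rare events that cost the controller little. The proof in Appendix~\ref{app:memory} combines their approach with a weak-type inequality of Burkholder \cite{burkholder}.

\begin{remark}[The minimax loss]
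Take the best strategy in a class and then the worst game. For $H\ge128K$, Theorems~\ref{thm:geometric}, \ref{thm:switch} and~\ref{thm:memory} show that the resulting loss is $\Theta(H/\sqrt K)$, both for $K$-piece strategies and for $K$-state controllers. Algorithm~\ref{alg:main} attains it in both classes at once. For scheduled strategies the loss is $\Theta(H)$ throughout the range of Theorem~\ref{thm:scheduled}.
\end{remark}

\section{Discussion and Future Work}
We determined, up to a constant factor, the worst-case price of playing a finite-horizon Markov game with $K$ stationary pieces or $K$ memory states. The way in which the switching times are chosen is decisive. A fixed schedule may lose a constant fraction of the horizon. Independent geometric durations achieve the optimal rate, and no use of the clock or of the history improves on that rate.

Several questions remain. The constants in our upper and lower bounds are far apart, and we did not try to optimize them. The games in Theorems~\ref{thm:scheduled} and~\ref{thm:switch} have a size that is independent of $H$ but grows with $K$, so they do not determine the rate when $K$ is much larger than the number of states. Finally, one may consider an agent that stores $K$ policies, has a clock, and switches among them without limit. Theorem~\ref{thm:geometric} applies to this agent, but our lower bounds do not.

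\appendix

\section{Proof of Theorem~\ref{thm:scheduled}}\label{app:scheduled}
Consider the game of Table~\ref{tab:ladder}, which has $2(n+1)+3=200K+5$ states.

We first show that an unrestricted agent holds the adversary to $H/4$. For $0\le h\le H$, define
\[
\Phi_h(o)=\Phi_h(z)=H/4,\quad \Phi_h(\ell_j)=c_jh,\quad \Phi_h(e_j)=\min(c_jh,H/4),\quad \Phi_h(\bot)=0 .
\]
With $h\ge1$ steps left, let the agent choose at each offer the successor with the smaller $\Phi_{h-1}$. Then, at every state and for every move of the adversary, the gain plus the expectation of $\Phi_{h-1}$ is at most $\Phi_h$. At the hub this uses $c_0(h-1)\le H/4$. At a rung it uses $\theta c_{j+1}=c_j$. At the bonus it is the identity $1+(1-4/H)H/4=H/4$. Since $\Phi_0\ge0$, the expected total gain from the hub is at most $H/4$.

Now fix a scheduled $K$-piece strategy. Let $\alpha_t(j)$ be the probability that it accepts $e_j$ at step $t$, and let $t_1=\lfloor H/2\rfloor$. An adversary that is at $z$ at a step $t\le t_1$ gains from then on, in expectation,
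\begin{equation}\label{eq:bonus}
\frac H4\Big(1-(1-4/H)^{H-t}\Big)\ge\frac H4(1-e^{-2})\ge0.216H .
\end{equation}
We distinguish two cases.

\emph{Case 1: $\alpha_t(n)\ge1/2$ for some $1\le t\le t_1-2$.} The adversary waits at the hub and arrives at $e_n$ at step $t$. If the offer is accepted, it stays at $\ell_n$ and gains at least $H/2$. Otherwise it moves on to $z$, where it arrives at step $t+2\le t_1$. Its expected gain is at least $(0.5+0.216)H/2=0.358H$.

\emph{Case 2: $\alpha_t(n)<1/2$ for all $1\le t\le t_1-2$.} Partition these steps into at most $K$ intervals on which the policy is constant, and let $m=\lceil\log_2(200K)\rceil$. At step $0$, and during intervals of length at most $4m$, the adversary waits at the hub.

Consider an interval of length $D>4m$, with acceptance probabilities $\alpha(\cdot)$. Let $j$ be the largest index in $\{1,\dots,n\}$ with $\alpha(j)\ge1/2$, or $j=0$ if there is none. Then $j<n$ and $\alpha(j+1)<1/2$. Starting from the hub, the adversary proceeds as follows.
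\begin{enumerate}
\item In the first $2m$ steps it moves to $\ell_j$. If $j=0$ it does so directly. Otherwise it offers $e_j$ until it is accepted, at most $m$ times; each attempt takes two steps.
\item It spends the next $D-4m$ steps at $\ell_j$, and climbs on the last of them.
\item In the final $2m$ steps it offers $e_{j+1}$ until it is refused, at most $m$ times, and then waits at the hub.
\end{enumerate}
The three stages fail with probabilities at most $2^{-m}$, $1-\theta$ and $2^{-m}$. If none fails, the adversary gains at least $(D-4m)/4$ and is at the hub on the step after the interval. The probability of a failure in any interval is at most
\[
K\big(2\cdot2^{-m}+1-\theta\big)\le\frac1{100}+\frac{\ln4}{100}<0.025 .
\]
Without a failure, the gain from the intervals is at least
\[
\frac{t_1-2-4mK}{4}\ge\frac{H/2-5mK}{4}\ge0.12H,
\]
where we used $mK\ge3$ and $H\ge250mK$. The adversary is then at the hub at step $t_1-1$, and moves to $z$. Gains are non-negative, so by \eqref{eq:bonus} its expected gain is at least $0.975\,(0.12+0.216)H\ge0.327H$.

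In both cases the loss at the hub is at least $0.327H-H/4\ge H/15$. \qed

\section{Proof of Theorem~\ref{thm:geometric}}\label{app:geometric}
Run the counter $k_t$ of Algorithm~\ref{alg:main} for all $t\ge0$, and let $N$ be the first $t$ with $k_t=0$. It is a sum of $K$ independent geometric variables, each with mean $\tau$ and variance $\kappa\tau^2$. Hence $\E N=H$ and
\begin{equation}\label{eq:N}
\E(N-H)^+=\E(H-N)^+=\tfrac12\,\E|N-H|\le\tfrac12\sqrt{K\tau^2}=\frac{H}{2\sqrt K}.
\end{equation}
Whenever we continue a play beyond step $H-1$, a player whose behavior is not specified there acts arbitrarily. The next lemma is also used in Appendix~\ref{app:triggered}.

\begin{lemma}\label{lem:u}
The vectors of Algorithm~\ref{alg:main} satisfy $0\le u_k\le k\tau$ and
\[
u_K\ge v^*-\frac{H}{2\sqrt K}-K\delta .
\]
\end{lemma}
\begin{proof}
Non-negativity follows from monotonicity and $r\ge0$. By \eqref{eq:tkappa} and $r\le1$,
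\[
\|u_k\|_\infty\le1+\kappa\|u_k\|_\infty+(1-\kappa)\|u_{k-1}\|_\infty,
\]
that is, $\|u_k\|_\infty\le\tau+\|u_{k-1}\|_\infty$.

Let $u^*_k=T_\kappa^k0$. Since $T_\kappa$ is monotone and commutes with constants, induction gives $u_k\ge u^*_k-k\delta$. It remains to bound $u_K^*$.

For $k\ge1$ we have $u^*_k=T(\kappa u^*_k+(1-\kappa)u^*_{k-1})$. By the minimax theorem, at each state $s$ the adversary has a mixed action that holds the agent to $u^*_k(s)$ in this one-step game. Let the adversary run a counter $k_t$ of its own and use these actions. Let the agent play an optimal $H$-step strategy. Then $\sum_{j<t}r_j+u^*_{k_t}(s_t)$, stopped at $N$, is a supermartingale with bounded increments. Since $\E N<\infty$, optional stopping gives
\[
u^*_K(s_0)\ge\E\sum_{t<N}r_t\ge\E\sum_{t<H}r_t-\E(H-N)^+\ge v^*(s_0)-\frac H{2\sqrt K}.
\]
The second inequality uses $r\in[0,1]$. The third uses the optimality of the agent and \eqref{eq:N}.
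\end{proof}

We now prove the theorem. The index $\max(k_t,1)$ takes $K$ values, never increases, and has time-independent transitions. So $\sigma$ satisfies Definitions~\ref{def:piece} and~\ref{def:controller}.

Write $\bar u_k=\kappa u_k+(1-\kappa)u_{k-1}$, so that $u_k=T^{\pi_k}\bar u_k$. Fix any adversary, and let $\mathcal F_t$ contain the history up to $s_t$ together with $k_0,\dots,k_t$. On the event $k_t\ge1$,
\begin{equation}\label{eq:onestep}
\E\big[r_t+\bar u_{k_t}(s_{t+1})\mid\mathcal F_t\big]\ge\big(T^{\pi_{k_t}}\bar u_{k_t}\big)(s_t)=u_{k_t}(s_t).
\end{equation}
The coin in line~\ref{line:switch} is independent of everything before it, so the left side equals $\E[r_t+u_{k_{t+1}}(s_{t+1})\mid\mathcal F_t]$. Thus $\sum_{j<t}r_j+u_{k_t}(s_t)$, stopped at $N$, is a submartingale with bounded increments, and
\[
\E\sum_{t<H}r_t\ge\E\sum_{t<N}r_t-\E(N-H)^+\ge u_K(s_0)-\frac H{2\sqrt K}.
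\]
Lemma~\ref{lem:u} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:triggered}}\label{app:triggered}
The counter never increases, so the strategy has at most $K$ pieces. Let $y_t=k_t\tau+t-H$ and suppose $k_t\ge1$. The two options in \eqref{eq:trigger} lead to $y_{t+1}=y_t+1$ and $y_{t+1}=y_t+1-\tau$. Since $(1-\kappa)\tau=1$,
\[
\kappa(y_t+1)^2+(1-\kappa)(y_t+1-\tau)^2=y_t^2+\tau-1 .
\]
A maximum is at least a weighted average, and therefore
\[
\Psi_{t+1}(k_{t+1},s_{t+1})\ge\bar u_{k_t}(s_{t+1})-\frac{y_t^2+\tau}{2\lambda}.
\]
Inequality \eqref{eq:onestep} does not depend on how the counter is updated. It gives
\[
\E\big[r_t+\Psi_{t+1}(k_{t+1},s_{t+1})\mid\mathcal F_t\big]\ge\Psi_t(k_t,s_t)-\frac\tau{2\lambda}.
\]
Let $N'$ be the smaller of $H$ and the first $t$ with $k_t=0$. Summing over $t<N'$, and using $y_0=0$ and $H\tau=\lambda^2$, we get
\[
\E\sum_{t<N'}r_t\ge u_K(s_0)-\frac\lambda2-\E\,\Psi_{N'}(k_{N'},s_{N'}).
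\]
If $k_{N'}=0$, then $\Psi_{N'}(k_{N'},s_{N'})\le0$. Otherwise $N'=H$ and $y_H=k_H\tau$, so Lemma~\ref{lem:u} gives
\[
\Psi_H(k_H,s_H)\le y_H-\frac{y_H^2}{2\lambda}\le\frac\lambda2 .
\]
Rewards are non-negative, so $\E\sum_{t<H}r_t\ge u_K(s_0)-\lambda$. The claim now follows from Lemma~\ref{lem:u}. \qed

\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}
We define the game, bound what an unrestricted agent concedes, and then describe the adversary.

\subsection{The Insurance Game}
Let $L=\lceil\sqrt K\rceil$. Since $L\le\sqrt{K-1}+1$, we have $K\le L^2\le2K$. Let $n=14400L^2$.

The \emph{trading states} are the pairs $(i,c)$ with $i\in\{-L,\dots,L\}$ and $c\in[-4L,4L]\cap\frac1n\mathbb Z$. Here $i$ is the number of contracts held by the adversary and $c$ is the total premium that it pays per step. There is also an absorbing \emph{accident state} $[i]$ for each $i$, at which the adversary gains $g=i$ per step. Play starts at $(0,0)$. A step at $(i,c)$ proceeds as follows.
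\begin{enumerate}
\item The agent quotes $p\in[-1,2]\cap\frac1n\mathbb Z$.
\item The adversary sees $p$ and chooses $d\in\{-1,0,1\}$ such that $(i',c')=(i+d,\,c+pd)$ is a trading state. It gains $g=-c'$. We call $d\neq0$ a \emph{trade}.
\item The next state is $[i']$ with probability $1/H$, and $(i',c')$ otherwise.
\end{enumerate}
The reward of the agent is $r=\frac12-\frac g{8L}\in[0,1]$. There are $O(L^2n)=O(K^2)$ states and $O(n)=O(K)$ quotes.

Let $\rho=1-1/H$ and $A_h=\sum_{j<h}\rho^j$. For $0\le t<H$, define the fair premium and the weight
\[
f_t=\frac{H-t}{A_{H-t}}-1,\qquad w_t=\rho^tA_{H-t}=\sum_{j=t}^{H-1}\rho^j,
\]
and set $w_H=0$. Let $\Prob'$ and $\E'$ refer to the play conditioned on no accident. The accident coins are independent of the past. Hence, under $\Prob'$, the play follows the same rules with the accident removed from step~3.

\begin{lemma}\label{lem:price}
For any pair of strategies, the expected total gain of the adversary is
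\begin{equation}\label{eq:gain}
\E'\sum_{t<H}w_t(f_t-p_t)d_t .
\end{equation}
The weights are decreasing, $w_0\le H$, and $w_t\ge H/6$ for $t\le H/2$. Moreover, $f_t\in[0,1]$, and $f_t-f_{t+1}\ge\frac1{6H}$ for $t\le H-2$.
\end{lemma}
\begin{proof}
Step $t$ is played at a trading state with probability $\rho^t$. The choice $d_t$ made there adds $-p_td_t$ to the gain at each step $j\ge t$ played at a trading state, and adds $d_t$ at each step played at an accident state. Given the play up to and including $d_t$, the expected numbers of such steps are $A_{H-t}$ and $H-t-A_{H-t}$. This gives \eqref{eq:gain}.

The claims on $w_t$ follow from $1\ge\rho^j\ge\rho^{H-1}\ge1/e$ for $j<H$. Let $a_h=A_h/h$, so that $f_t=1/a_{H-t}-1$. Since $1\ge\rho^j\ge1-j/H$, we have $a_h\in[1/2,1]$ for $1\le h\le H$, and so $f_t\in[0,1]$. For $j<h<H$ we have $\rho^j-\rho^h=\frac1H\sum_{l=j}^{h-1}\rho^l\ge\frac{h-j}{eH}$. Therefore
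\[
a_h-a_{h+1}=\frac{a_h-\rho^h}{h+1}=\frac1{h(h+1)}\sum_{j<h}(\rho^j-\rho^h)\ge\frac1{2eH}\ge\frac1{6H}.
\]
Finally, $1/a_{h+1}-1/a_h\ge a_h-a_{h+1}$, because $a_h,a_{h+1}\le1$.
\end{proof}

Below, $i_t$ is the number of contracts held before step $t$, and $M_t=f_t-p_t$ is the error of the quote. Note that $|M_t|\le2$.

\subsection{An Unrestricted Agent}
\begin{lemma}\label{lem:free}
The agent can hold the expected gain of the adversary to $H/14400$.
\end{lemma}
\begin{proof}
Let the agent quote $p_t=(\lfloor nf_t\rfloor-i_t)/n$, which lies in $[-1,2]$. Then $i_t/n\le M_t\le(i_t+1)/n$. Put $\varphi(i)=\frac{i(i+1)}{2n}$, so that $\varphi(i+1)-\varphi(i)=(i+1)/n$ and $\varphi(i-1)-\varphi(i)=-i/n$. For each of the three replies,
\[
M_td_t\le\varphi(i_{t+1})-\varphi(i_t).
\]
Summation by parts, with $\varphi(i_0)=0$ and $w_H=0$, gives
\[
\sum_{t<H}w_tM_td_t\le\sum_{t<H}(w_t-w_{t+1})\varphi(i_{t+1})\le w_0\,\frac{L(L+1)}{2n}\le\frac{HL^2}n=\frac H{14400}.\qedhere
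\]
\end{proof}

\subsection{The Adversary}
Let
\[
\eta=\frac1{400L^2},\qquad G^*=\frac{\eta L^2}2=\frac1{800},\qquad J=8L^2,\qquad m=\Big\lfloor\frac H{2J}\Big\rfloor .
\]
Let $G_t=\sum_{j<t}M_jd_j$, and let $\nu_t$ be the number of trades before step $t$. The adversary is \emph{active} at step $t$ if $t<Jm$ and $G_t<G^*$. When it is not active it chooses $d_t=0$, so it never becomes active again. When it is active it chooses
\begin{equation}\label{eq:adv}
d_t=\begin{cases}+1&\text{if }M_t\ge(i_t+1)\eta,\\ -1&\text{if }M_t\le(i_t-1)\eta,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This rule is deterministic and does not depend on the strategy of the agent.

\begin{lemma}\label{lem:path}
For every sequence of quotes, the choices \eqref{eq:adv} are legal, and $G_t\ge\frac\eta2(i_t^2+\nu_t)$ for all $t$.
\end{lemma}
\begin{proof}
We use induction on $t$. A purchase raises $\frac\eta2(i^2+\nu)$ by $(i_t+1)\eta$, and raises $G$ by $M_t\ge(i_t+1)\eta$. A sale raises the first quantity by $(1-i_t)\eta$, and raises $G$ by $-M_t\ge(1-i_t)\eta$. So the inequality is preserved.

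It remains to check that a trade at step $t$ leads to a trading state. Since $G_t<G^*$, the inequality gives $|i_t|<L$, and hence $|i_{t+1}|\le L$. The new premium is
\[
\sum_{j\le t}p_jd_j=\sum_{j\le t}f_j(i_{j+1}-i_j)-G_{t+1}=f_ti_{t+1}+\sum_{j<t}(f_j-f_{j+1})i_{j+1}-G_{t+1}.
\]
The sequence $f_j$ is decreasing and lies in $[0,1]$, so the first two terms together have absolute value at most $L$. Also $0\le G_{t+1}\le G^*+2\le3$. The new premium therefore has absolute value at most $L+3\le4L$.
\end{proof}

\begin{lemma}\label{lem:reach}
Against any $K$-piece strategy, $\Prob'(G_{Jm}\ge G^*)\ge2/3$.
\end{lemma}
\begin{proof}
Divide the first $Jm$ steps into $J$ consecutive windows of $m$ steps. Since $H\ge128K\ge64L^2$,
\[
m-1\ge\frac H{16L^2}-2\ge\frac H{32L^2}.
\]
If $t$ and $t'$ are the first and last steps of a window, Lemma~\ref{lem:price} gives $f_t-f_{t'}\ge\frac1{192L^2}\ge2\eta$.

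Call a window \emph{idle} if the adversary is active at its first step, no trade occurs in it, and the agent uses the same policy at all of its steps. Condition on everything up to the selection of $\pi=\pi^{(t)}$, and let $s=(i,c)$ be the state at step $t$. In an idle window the state remains $s$ and the adversary remains active. By \eqref{eq:adv}, the quotes $p_t$ and $p_{t'}$ must then lie in the open intervals $I$ and $I'$ of radius $\eta$ around $f_t-i\eta$ and $f_{t'}-i\eta$, respectively. These intervals are disjoint.

The quote $p_t$ has law $\pi(\cdot\mid s)$. Given any past in which the state at step $t'$ is $s$ and $\pi^{(t')}=\pi$, so does $p_{t'}$. The window is therefore idle with probability at most
\[
\pi(I\mid s)\,\pi(I'\mid s)\le1/4 .
\]
The expected number of idle windows is at most $J/4=2L^2$.

Suppose $G_{Jm}<G^*$. Then the adversary was active throughout the windows, and Lemma~\ref{lem:path} shows that it made fewer than $L^2$ trades. The agent made at most $K-1<L^2$ switches. So more than $J-2L^2=6L^2$ windows were idle. By Markov's inequality, this has probability at most $1/3$.
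\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:path}, $G_t\ge0$ for all $t$. Also $G_t=G_{Jm}$ for $t\ge Jm$, and $Jm\le H/2$. Summation by parts gives
\[
\sum_{t<H}w_tM_td_t=\sum_{t<H}(w_t-w_{t+1})G_{t+1}\ge w_{Jm}G_{Jm}\ge\frac H6\,G_{Jm}.
\]
By \eqref{eq:gain} and Lemma~\ref{lem:reach}, the expected gain against any $K$-piece strategy $\sigma$ is at least $\frac23\cdot\frac H6\cdot\frac1{800}=\frac H{7200}$. Comparing with Lemma~\ref{lem:free} and converting gains to rewards,
\[
\loss(\sigma)\ge\frac1{8L}\Big(\frac H{7200}-\frac H{14400}\Big)=\frac H{115200\,L}\ge\frac H{2\cdot10^5\sqrt K},
\]
where the last step uses $L\le\sqrt{2K}$. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
We use the following inequality \cite[Theorem~3.1]{burkholder}. For every real martingale $(Y_t)_{t\ge0}$ and every $y>0$,
\begin{equation}\label{eq:burkholder}
y\;\Prob\Big(\sum_{t\ge0}(Y_{t+1}-Y_t)^2>y^2\Big)\le3\sup_t\E|Y_t| .
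\end{equation}

Let $n=\lfloor H/2\rfloor\ge H/3$ and $t^*=H-n\ge H/2$. At the initial state the agent may \emph{wait}, which pays $1/2$ and leaves the state unchanged, or \emph{go}. Going pays $1$ and enters a path that pays $1$ for $n-1$ further steps and then $0$ forever. Let $\Theta\in\{0,1,\dots,\infty\}$ be the step at which the controller would go if it were run forever, and let $\Theta'=\min(\Theta,H)$. The total reward is $\Theta'/2+\min(n,H-\Theta')$. It is largest at $\Theta'=t^*$, and the loss at the initial state is $\Lambda/2$, where
\[
\Lambda=\E|\Theta'-t^*| .
\]
This is linear in the law of the initial memory, so we may take that memory to be deterministic. We may also assume $\Lambda\le H/30$, since otherwise the theorem holds.

While the controller waits, its memory is a time-homogeneous Markov chain. Add an absorbing state $\dagger$, entered on going, and call the resulting chain $(X_t)$. It has $K+1$ states and hits $\dagger$ at time $N=\Theta+1$. Let $\beta=1-1/H$, with $\beta^\infty=0$, and let $\psi(x)=\E[\beta^N\mid X_0=x]\in[0,1]$, so that $\psi(\dagger)=1$. Consider the martingale
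\[
Y_t=\E[\beta^N\mid X_0,\dots,X_t]-\beta^{t^*+1}.
\]
For $t\le N$ it equals $\beta^t\psi(X_t)-\beta^{t^*+1}$.

We first show that $Y$ is small. If $\Theta\le H$, then $|\beta^N-\beta^{t^*+1}|\le|\Theta'-t^*|/H$. If $\Theta>H$, the left side is at most $1$, while $|\Theta'-t^*|=n\ge H/3$. Hence
\begin{equation}\label{eq:l1}
\sup_t\E|Y_t|\le\E|\beta^N-\beta^{t^*+1}|\le3\Lambda/H\le0.1 .
\end{equation}
In particular, $\psi(X_0)\le e^{-1/2}+0.1\le0.71$. Also $\Prob(N>H)=\Prob(\Theta'=H)\le\Lambda/n\le0.1$.

Next we show that the increments of $Y$ are large on the event $N\le H$. Let $R$ be the set of steps $t<N$ at which $\psi(X_{t+1})>\max_{j\le t}\psi(X_j)$. Each such step visits a new state, so $|R|\le K$. The running maximum rises from $\psi(X_0)$ to $1$, so
\[
\sum_{t\in R}\big(\psi(X_{t+1})-\psi(X_t)\big)\ge1-\psi(X_0)\ge0.29 .
\]
For $t\in R$ we have $\beta^{t+1}\ge\beta^H\ge1/4$, and therefore
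\[
Y_{t+1}-Y_t=\beta^{t+1}\big(\psi(X_{t+1})-\psi(X_t)\big)-\frac{\beta^t\psi(X_t)}H\ge\frac{\psi(X_{t+1})-\psi(X_t)}4-\frac1H .
\]
These increments sum to at least $0.29/4-K/H>0.06$, because $H\ge128K$. By the Cauchy--Schwarz inequality, their squares sum to more than $0.06^2/K$.

Applying \eqref{eq:burkholder} with $y=0.06/\sqrt K$, together with \eqref{eq:l1}, gives $0.9\cdot0.06/\sqrt K\le9\Lambda/H$. Thus the loss is at least
\[
\frac\Lambda2\ge\frac{0.003H}{\sqrt K}\ge\frac H{400\sqrt K},
\]
as claimed. \qed

\end{document}
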